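# A Short Proof of a Constant Integrality Gap for Connected Facility Location with Deep-Discount Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider rooted metric connected facility location with deep-discount cables, in which the core cable costs more to install than any access cable. Friggstad, Rezapour, Salavatipour and Soto proved that their flow formulation of this problem has integrality gap at most 234. We give a shorter proof for the same formulation and obtain the bound 64. We sample one set of clients for each cable type and add shortcuts to a minimum spanning tree of each sample. The core network is the last of these graphs. The rounding can be made deterministic and runs in polynomial time, and it does not need the fractional solution to satisfy the path monotonicity constraints.

**Keywords** Buy-at-bulk network design · Connected facility location · Integrality gap · Random sampling

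## 1 Introduction

In *connected facility location with deep-discount edge costs* (DDCFL), clients send their demand through an access network to open facilities, and a core network joins these facilities. The problem models telecommunication networks in which it pays to aggregate traffic.

An instance consists of a complete graph $G=(V,E)$ with lengths $c_e\ge0$ obeying the triangle inequality, facilities $F\subseteq V$ with opening costs $\mu_i\ge 0$, and clients $D\subseteq V\setminus F$ with demands $d_j>0$. A root $r\in F$ must be opened. There are $K$ types of access cable. Installing type $k$ on an edge $e$ and sending $t$ units through it costs $(\sigma_k+\delta_kt)c_e$. A core cable on $e$ costs $Mc_e$ and carries no client demand. As in [3], the prices satisfy
$$0\le\sigma_1<\dots<\sigma_K<M,\qquad \delta_1>\dots>\delta_K\ge0 .$$
The task is to open facilities, connect them to $r$ by core cables, and route each client along a path of access cables to an open facility, at minimum total cost.

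### Previous Work

For single-sink buy-at-bulk network design, Garg et al. [4] bounded the integrality gap of a flow formulation by $O(K)$, and Talwar [13] bounded it by a constant. Guha et al. [7] gave the first constant-factor approximation. Gupta et al. [8] gave a simpler one based on random sampling. Williamson and van Zuylen [15] and van Zuylen [14] derandomized sampling algorithms by comparing the sample with an LP solution.

Goel and Post [5] built single-sink networks by joining rent-or-buy solutions with the light approximate shortest-path trees (LASTs) of Khuller et al. [10]. Gupta et al. [9] used a related scheme online. Recently, Zhao and Xiao [16] combined [5] with sampling to obtain a constant-factor approximation when the facilities need not be connected. Their analysis compares with an optimal routing rather than an LP solution.

For the connected problem, Bley and Rezapour [1] obtained a constant-factor approximation by sampling. Friggstad et al. [3] introduced the formulation (IP-DDCFL) given in Sect. 2.1. Their main theorem bounds its integrality gap by 234, and theirs is the only earlier proof of such a bound that we know of.

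### Our Results

We prove the main theorem of [3] with a smaller constant.

**Theorem 1** *For the instances described above, the integrality gap of* (IP-DDCFL) *is at most 64. Moreover, any nonnegative solution of constraints (2)–(8) alone can be rounded in deterministic polynomial time to a feasible solution of* (IP-DDCFL) *that costs at most 64 times as much.*

The proof in [3] decomposes and filters the flows. For every cable type it selects moats, contracts them, repairs the resulting Steiner tree and converts it to a LAST. It then controls the accumulated stretch by an induction over proxies, builds the core separately, and tunes seven parameters. Three observations replace these steps.

1. The flows of a random sample of clients, together with the fractional heavy cables, already form a fractional Steiner tree on the sample. So no moats are needed for the cables, and the flows need not be monotone.
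2. If shortcuts are chosen by comparing the *remaining cost of reaching a facility*, rather than the distance to the next layer, then stretch does not accumulate. All layers together lose a single factor of 2 in routing cost.
3. A core cable laid beside an access cable of type $K$ behaves like one more cable type. So the core needs no separate construction.

Most of the ingredients are known. Pruning the cable types is standard [7, 13]. The sampling step and its derandomization follow [8, 14, 15], with a nearest-neighbour estimate as in Shmoys and Talwar [11]. Charging each layer to a rent-or-buy bound appears in [5, 9]. Facilities are selected as in Shmoys et al. [12], and only some of them are opened, as in Eisenbrand et al. [2]. The second observation is a variant of the tree traversal of [10]. Our contribution is this variant and the way the pieces are combined. Everything is proved below except one classical bound on spanning trees (Theorem 2).

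## 2 Deep-Discount Connected Facility Location

For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. For $w\in\mathbb R^E$, write $c(w)=\sum_e c_ew_e$ and $w(\partial U)=\sum_{e\in\partial U}w_e$. For $S\subseteq V$, let $c(v,S)$ be the distance from $v$ to $S$, and let $\operatorname{mst}(S)$ be the length of a minimum spanning tree of $G[S]$. We use the factor 2 of the cut relaxation for Steiner trees in the following form.

**Theorem 2** (Goemans and Bertsimas [6]) *Let $r\in S\subseteq V$. If $w\ge0$ satisfies $w(\partial U)\ge1$ for every $U\subseteq V\setminus\{r\}$ that meets $S$, then $\operatorname{mst}(S)\le2c(w)$.*

### 2.1 IP Modeling of DDCFL

We recall the formulation of [3]. The variable $f^j_{(u,v);k}$ says that client $j$ uses type $k$ on the arc $(u,v)$, and $h^j_i$ says that facility $i$ serves $j$. The variables $x^k_e$, $z_e$ and $y_i$ record access cables, core cables and open facilities. Put
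$$a^{j,k}_{uv}=f^j_{(u,v);k}+f^j_{(v,u);k},\qquad g^j_{Q}(v)=\sum_{k\in Q}\sum_{u\ne v}\bigl(f^j_{(u,v);k}-f^j_{(v,u);k}\bigr).$$
Thus $a^{j,k}$ is the undirected flow of $j$ on type $k$, and $g^j_Q(v)$ is its net in-flow at $v$ on the types in $Q$. The four costs are
$$C^{\rm op}=\sum_i\mu_iy_i,\quad C^{\rm core}=Mc(z),\quad C^{\rm fixed}=\sum_k\sigma_kc(x^k),\quad C^{\rm route}=\sum_{j,k}\delta_kd_jc(a^{j,k}).\tag{1}$$
The program (IP-DDCFL) minimizes their sum subject to the following constraints, for all $j\in D$ and $k,q\in[K]$.
$$\begin{aligned}
g^j_{[K]}(j)&\le-1 &&&&(2)\\
g^j_{[K]}(v)&=0 && v\in V\setminus(F\cup\{j\}) &&(3)\\
g^j_{[K]}(i)&\le h^j_i && i\in F &&(4)\\
h^j_i&\le y_i && i\in F &&(5)\\
a^{j,k}_e&\le x^k_e && e\in E &&(6)\\
\textstyle\sum_{i\in U\cap F}h^j_i&\le z(\partial U) && U\subseteq V\setminus\{r\} &&(7)\\
y_r&=1 &&&&(8)\\
g^j_{[q,K]}(v)&\le0 && v\in V\setminus F &&(9)\\
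g^j_{[q,K]}(i)&\le z(\partial\{i\}) && i\in F\setminus\{r\} &&(10)\\
f,h,x,y,z&\ \text{are 0/1-valued} &&&&(11)
\end{aligned}$$
Constraints (9) and (10) are the path monotonicity constraints. The artificial client that [3] places at distance zero from $r$ may be present or absent; it needs no special treatment.

### 2.2 Proof of Theorem 1

Fix a nonnegative solution of (2)–(8), with costs $C^{*\rm op}$, $C^{*\rm core}$, $C^{*\rm fixed}$ and $C^{*\rm route}$. Let $a^j=\sum_ka^{j,k}$ be the total flow of client $j$.

#### 2.2.1 Rounding Algorithm

**Preprocessing Phase** Round each positive $\sigma_k$ up to the nearest number $2^iM$, and each positive $\delta_k$ up to the nearest number $2^i$, where $i\in\mathbb Z$. While some type $k$ has both rounded prices at least those of another remaining type $k'$, delete $k$ and add $x^k$ and $a^{j,k}$ to $x^{k'}$ and $a^{j,k'}$. This preserves (6) and every $a^j$, and it does not increase the cost at rounded prices.

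Call the surviving types, in their original order, *levels* $1,\dots,m$. From now on $x^k$ and $a^{j,k}$ are indexed by levels. Let $\alpha_k$ and $\beta_k$ be the rounded fixed and per-unit prices of level $k$. No level dominates another, so both price sequences are strictly monotone. Hence
$$\alpha_{k+1}\ge2\alpha_k,\quad \beta_{k+1}\le\beta_k/2\quad(1\le k<m),\qquad \alpha_m\le M.\tag{12}$$
With $X_k=c(x^k)$ and $Y_k=\sum_jd_jc(a^{j,k})$, we also have
$$\sum_{k\le m}\alpha_kX_k\le2C^{*\rm fixed},\qquad\sum_{k\le m}\beta_kY_k\le2C^{*\rm route}.\tag{13}$$

Finally, add a level $m+1$, whose cable is an access cable of type $K$ *together with a core cable*. Give it the prices $\alpha_{m+1}=2M\ge\sigma_K+M$ and $\beta_{m+1}=\delta_K\le\beta_m$.

**Facility Selection Phase** Let $B(j,t)=\{v:c_{jv}\le t\}$. For each client $j$, let $\rho_j$ be the least radius with $y(F\cap B(j,\rho_j))\ge1/4$; it exists by (8). Scan the balls $B(j,\rho_j)$ by increasing radius, and keep each one that is disjoint from those already kept. Let $I$ consist of $r$ and a cheapest facility from each kept ball.

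**Sampling Phase** Let $S_1=D\cup\{r\}$ and $S_{m+2}=I$. For $2\le k\le m+1$, let $S_k$ contain $r$, and put each client $j$ in $S_k$ independently with probability
$$p_{jk}=\min\{1,\ d_j\beta_{k-1}/\alpha_k\}.$$
Note that $\alpha_k>0$ for $k\ge2$.

**Network Phase** We build connected graphs $H_{m+1},\dots,H_1$, in this order. Let $\pi_{m+2}$ be $0$ on $I$ and $\infty$ elsewhere. For the current graph $H_k$, define
$$\pi_k(v)=\min_{u\in V(H_k)}\bigl(\beta_k\operatorname{dist}_{H_k}(v,u)+\pi_{k+1}(u)\bigr)\qquad(v\in V(H_k)),$$
and let $\pi_k(v)=\infty$ for other $v$. Thus $\pi_k(v)$ is the least cost per unit of demand of reaching $I$ by a path in $H_k$, then a path in $H_{k+1}$, and so on up to $H_{m+1}$. Any of these paths may be a single vertex.

Initially $H_k$ is a minimum spanning tree of $G[S_k]$. Walk around this tree from $r$, traversing each edge twice. At each vertex $v$ of the walk, as long as some $u\in V$ satisfies
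$$\pi_k(v)>2\beta_kc_{vu}+\pi_{k+1}(u),\tag{14}$$
add the edge $vu$ to $H_k$ and update $\pi_k$. Inequality (14) fails if $u=v$ or if $vu$ is already present, so the process terminates.

When all graphs are built, install the cable of level $k$ on $H_k$ and open the facilities in $I\cap V(H_{m+1})$. Route each client $j$ along a walk attaining $\pi_1(j)$, with its loops erased.

### 2.3 Analysis

The constraints on the fractional flows enter through (6) and the following two cut inequalities.

**Lemma 1** *Let $j\in U\subseteq V$ be a client. Then $a^j(\partial U)+y(U\cap F)\ge1$. If $r\notin U$, then also $a^j(\partial U)+z(\partial U)\ge1$.*

*Proof* The net in-flow of $j$ into $U$ is at least $-a^j(\partial U)$. Summing (2)–(4) over $U$ shows that it is at most $-1+\sum_{i\in U\cap F}h^j_i$. Now apply (5) for the first claim and (7) for the second. □

**Lemma 2** *We have $\mu(I)\le5C^{*\rm op}$, and $c(j,I)\le4c(a^j)$ for every client $j$.*

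*Proof* The cheapest facility in a kept ball $B$ costs at most $4\sum_{i\in F\cap B}\mu_iy_i$. The kept balls are disjoint and $\mu_r\le C^{*\rm op}$, which gives the first claim.

For $0\le t<\rho_j$, Lemma 1 gives $a^j(\partial B(j,t))\ge3/4$. An edge $uv$ lies in $\partial B(j,t)$ for an interval of values $t$ of length $|c_{ju}-c_{jv}|\le c_{uv}$. Integrating over $t$ yields $c(a^j)\ge3\rho_j/4$. The ball of $j$ meets a kept ball of radius at most $\rho_j$, so $c(j,I)\le3\rho_j\le4c(a^j)$. □

The next lemma is the reason that stretch does not accumulate: the term $\pi_{k+1}(u)$ in (15) has coefficient 1.

**Lemma 3** *For $1\le k\le m+1$, the final graph $H_k$ has length at most $3\operatorname{mst}(S_k)$, and*
$$\pi_k(v)\le2\beta_kc_{vu}+\pi_{k+1}(u)\qquad\text{for all }v\in S_k,\ u\in V.\tag{15}$$

*Proof* The walk visits each $v\in S_k$ and enforces (15) there. Later additions can only decrease $\pi_k$, so (15) holds at the end.

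Since $r$ belongs to $I$ and to every $H_k$, we have $\pi_k(r)=0$ throughout. If $\beta_k=0$, then $\pi_k$ vanishes on $H_k$ and no edge is added. Otherwise, follow the value of $\pi_k$ at the current vertex of the walk. It starts at $0$ and is never negative. A step along a tree edge $e$ raises it by at most $\beta_kc_e$, so the total rise is at most $2\beta_k\operatorname{mst}(S_k)$.

Adding an edge $vu$ brings the value down to at most $\beta_kc_{vu}+\pi_{k+1}(u)$. By (14), this is a drop of more than $\beta_kc_{vu}$. The added edges therefore have total length at most $2\operatorname{mst}(S_k)$. □

Let $R_k=\sum_jd_j\,c(j,S_k)$. In particular, $R_1=0$.

**Lemma 4** *For every outcome of the sampling, the algorithm returns a feasible solution of* (IP-DDCFL) *of cost at most*
$$5C^{*\rm op}+8C^{*\rm route}+3\sum_{k=1}^{m+1}\alpha_k\operatorname{mst}(S_k)+4\sum_{k=2}^{m+1}\beta_{k-1}R_k.\tag{16}$$

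*Proof* Fix a client $j$. Let $v_1=j$, and let $v_k$ be a point of $S_k$ nearest to $j$ for $2\le k\le m+2$. Apply (15) to each pair $v_k,v_{k+1}$. Since $\pi_{m+2}(v_{m+2})=0$, the triangle inequality gives
$$\pi_1(j)\le2\sum_{k=1}^{m+1}\beta_k\bigl(c(j,S_k)+c(j,S_{k+1})\bigr).$$
Multiply by $d_j$, sum over $j$, and use $\beta_k\le\beta_{k-1}$. The routing cost is then at most
$$4\sum_{k=2}^{m+1}\beta_{k-1}R_k+2\delta_KR_{m+2}.$$
By Lemma 2, $2\delta_KR_{m+2}\le8\delta_K\sum_jd_jc(a^j)\le8C^{*\rm route}$. Lemma 3 bounds the installation cost of all access and core cables by $3\sum_k\alpha_k\operatorname{mst}(S_k)$, and Lemma 2 bounds the opening cost. This proves (16).

It remains to check feasibility. As $\pi_1(j)$ is finite, the walk of $j$ ends at a facility $i\in I\cap V(H_{m+1})$. This facility is open, and the core cables on $H_{m+1}$ join it to $r$. Erasing loops leaves a subsequence of the arcs, so $j$ uses a simple path with nondecreasing cable types. Let the flow variables of $j$ indicate this path, and let $h^j$ indicate its end $i$. Then (2)–(8) hold.

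For each $q$, the arcs of type at least $q$ form a final segment of the path. Hence $g^j_{[q,K]}(v)\le0$ for $v\ne i$, and $g^j_{[q,K]}(i)\le1$. If $i\ne r$, then $i$ is incident with a core cable. This gives (9) and (10). □

We charge level $k$ to the fractional cost of buying the core and the levels from $k$ upwards, and renting the lower levels:
$$\Lambda_k=\alpha_k\Bigl(c(z)+\sum_{q=k}^mX_q\Bigr)+\beta_{k-1}\sum_{q<k}Y_q\qquad(1\le k\le m+1).$$
The second term is absent for $k=1$.

**Lemma 5** *We have $\alpha_k\,\mathbb E[\operatorname{mst}(S_k)]\le2\Lambda_k$ for $1\le k\le m+1$, and $\beta_{k-1}\mathbb E[R_k]\le2\Lambda_k$ for $2\le k\le m+1$.*

*Proof* Consider the vector
$$w_k=z+\sum_{q=k}^mx^q+\sum_{j\in S_k\cap D}\ \sum_{q<k}a^{j,q}.$$
By (6), $w_k\ge z+a^j$ for every client $j\in S_k$. Lemma 1 and Theorem 2 therefore give $\operatorname{mst}(S_k)\le2c(w_k)$. Since $\alpha_kp_{jk}\le d_j\beta_{k-1}$ for $k\ge2$, and $\alpha_1c(w_1)=\Lambda_1$, we have $\alpha_k\mathbb E[c(w_k)]\le\Lambda_k$ for every $k$. This proves the first claim.

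For the second claim, each client $j$ satisfies
$$\beta_{k-1}d_j\,c(j,S_k)\le\alpha_kp_{jk}\,c(j,S_k\setminus\{j\}).$$
Indeed, either $p_{jk}=1$ and the left side is zero, or $\alpha_kp_{jk}=\beta_{k-1}d_j$. The set $S_k\setminus\{j\}$ is independent of the event $j\in S_k$, so
$$\beta_{k-1}\mathbb E[R_k]\le\alpha_k\,\mathbb E\Bigl[\sum_{j\in S_k\cap D}c(j,S_k\setminus\{j\})\Bigr]\le\alpha_k\,\mathbb E[\operatorname{mst}(S_k)].$$
For the last step, root a minimum spanning tree of $G[S_k]$ at $r$ and charge each $j$ to its parent edge. □

We now sum over the levels. By (12) and (13),
$$\begin{aligned}
\sum_{k=1}^{m+1}\Lambda_k&=c(z)\sum_{k=1}^{m+1}\alpha_k+\sum_{q=1}^mX_q\sum_{k=1}^{q}\alpha_k+\sum_{q=1}^mY_q\sum_{k=q}^m\beta_k\\
&\le4Mc(z)+2\sum_{q=1}^m\alpha_qX_q+2\sum_{q=1}^m\beta_qY_q\\
&\le4\bigl(C^{*\rm core}+C^{*\rm fixed}+C^{*\rm route}\bigr).
\end{aligned}$$
By Lemma 5, the two sums in (16) contribute at most $(3\cdot2+4\cdot2)\sum_k\Lambda_k=14\sum_k\Lambda_k$ in expectation. Hence some outcome of the sampling gives a feasible solution of cost at most
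$$5C^{*\rm op}+56\,C^{*\rm core}+56\,C^{*\rm fixed}+64\,C^{*\rm route}.$$
This proves the bound on the integrality gap.

Such an outcome can be found by the method of conditional expectations, as in [14, 15]. For $k\ge2$, the contribution of $S_k$ to (16) is at most $6\alpha_kc(w_k)+4\beta_{k-1}R_k$. The proof of Lemma 5 bounds the expectation of this quantity by $14\Lambda_k$. Its conditional expectations can be computed in polynomial time: $c(w_k)$ is affine in the sampling indicators, and the distribution of $c(j,S_k)$ is obtained by sorting the vertices by distance from $j$. We can therefore fix the indicators one at a time without increasing the expectation. The other phases are deterministic and take polynomial time. This completes the proof of Theorem 1. □

## 3 Conclusions

The integrality gap of (IP-DDCFL) is at most 64, even if the path monotonicity constraints are dropped from the relaxation. We have not optimized the constant.

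The argument uses the core variables to connect every sample fractionally to the root. It therefore does not apply as it stands to the unconnected problem, and we do not treat the $O(K)$ bound that [3] proves for that problem. In view of [16], it is natural to ask whether a similar sampling argument bounds that gap by a constant.
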